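# Logarithmic Coresets for Triangulation under Bounded Field of View and Zoom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chin approximate $\ell_\infty$ triangulation within a factor $1+\epsilon$ by repeatedly inserting the worst-fitting view into a coreset. Their bound is $\lceil 2/\epsilon\rceil+3+V$ views, where $V$ counts the iterations that their analysis does not cover. We prove that $V$ can be linear in the number of views $N$, and we give a selection rule that converges geometrically. Suppose that the cameras are calibrated, with bounded field of view and bounded ratio of focal lengths, and that the optimal error is positive and known within a factor $2^L$. Then $O(\log(L/\epsilon))$ scans of the data yield a $(1+\epsilon)$-approximate point and a coreset of $O(\log(L/\epsilon))$ views that certifies it. The bound depends neither on $N$ nor on the camera positions, and it is optimal up to a constant factor among deterministic selection rules. One more scan, which adds $O(\epsilon^{-2})$ views, makes every minimiser on the coreset a $(1+\epsilon)$-approximation. We also prove that deterministic selection rules admit no bound in terms of $L$ and $\epsilon$ alone when the cameras are unrestricted.

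## 1 Introduction

In large photo collections and long videos, one scene point may be observed in a great many images. Triangulation recovers its position from these observations and the known cameras. The $\ell_\infty$ formulation [2] minimises the largest reprojection error. Few views determine the optimum, so the issue is how quickly a good small subset can be found.

Zhang and Chin [1] adapted the enclosing ball algorithm of Bădoiu and Clarkson [3] to this task. They solve the problem on a subset, scan the data for the view of largest error, insert that view, and repeat. Their main theorem gives a $(1+\epsilon)$-approximation once an iteration counter reaches $\lceil 2/\epsilon\rceil$. However, the counter does not advance when a certain event, their Condition 2, occurs. The number $V$ of such events is studied only empirically. They ask whether Condition 2 can be removed, and whether a better bound holds in three dimensions.

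General methods do not answer these questions. Sampling in the style of Clarkson [4] solves such problems exactly in expected linear time, but the small-memory version takes $O(\log N)$ scans [5]. Cutting-plane methods [7] and the sketches of Çekirge, Gay and Woodruff [6] take $O(\log(1/\epsilon))$ scans in fixed dimension. The former need a search region and a Lipschitz constant, and the latter need constraints that can be rounded to a small net. In triangulation these quantities depend on the camera positions, which may span arbitrarily many scales. Work on view selection [8], [9] gives constant-factor guarantees for a different objective, the size of an uncertainty region. We know of no earlier bound on scans and stored views that is independent of both the number and the positions of the cameras.

### 1.1 Contributions

Assume calibrated cameras with bounded field of view and bounded ratio of focal lengths, and a positive optimal error known within a factor $2^L$. We prove the following for the $\ell_1$, $\ell_2$ and $\ell_\infty$ reprojection errors.

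- A $(1+\epsilon)$-approximation and a certifying coreset can be found with $O(\log(L/\epsilon))$ scans and views (Theorem 1). The theorem covers all finite cameras, with explicit dependence on their parameters.
- The point in Theorem 1 need not be the minimiser on the coreset, as it is in [1]. One more scan and $O(\epsilon^{-2})$ more views give the guarantee for every such minimiser. Alternatively, two scans and $O(L\epsilon^{-3})$ views preserve the objective at all points where the coreset error is below a given threshold (Theorem 2).
- The algorithm of [1] can need $\Omega(N)$ iterations to reach a factor of two. So can every deterministic method that only asks for the worst-fitting view at points of its choice (Theorem 3).
- Every deterministic selection rule needs $\Omega(\log(L/\epsilon))$ selections, and some restriction on the cameras is necessary (Theorem 4).

Thus Condition 2 cannot be removed from the analysis in [1], but a different rule eliminates $V$ and replaces $1/\epsilon$ by its logarithm. These results concern scans and selected views. We do not improve on the linear total time of exact algorithms.

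Several ingredients are borrowed. Cutting through a centerpoint is standard [7], as is restricting constraints to a line [11]. Choosing the foremost point in each of a few directions comes from cone-based spanners [10], and keeping extreme constraints over a grid comes from kernels [15]. Our lower bound model is a variant of priority algorithms [12]. Hiding the crossing of a rising and a falling curve is the idea behind the lower bound of [5]. The main new observation is that a few cameras provide image planes in which the problem is well conditioned, wherever the other cameras stand.

## 2 Background

Let $\mathcal X=\{1,\dots,N\}$. View $i$ consists of an observation $u_i\in\mathbb R^2$ and a finite camera $P_i=M_i[\,I\mid -o_i\,]$, with centre $o_i$ and invertible $M_i$. A point $x$ is in front of the camera if the third coordinate of $M_i(x-o_i)$ is positive. It then has a projection $\pi_i(x)$ and a residual
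$$r_i(x)=\|\pi_i(x)-u_i\|_\nu ,$$
where $\nu\in\{1,2,\infty\}$ is fixed. Otherwise we set $r_i(x)=\infty$. Norms without a subscript are Euclidean. For $\mathcal C\subseteq\mathcal X$, write
$$F_{\mathcal C}=\max_{i\in\mathcal C}r_i,\qquad \delta(\mathcal C)=\inf_x F_{\mathcal C}(x),\qquad F=F_{\mathcal X},\qquad \delta^*=\delta(\mathcal X).$$
Clearly $\delta(\mathcal C)\le\delta^*$. Throughout, $0<\epsilon\le1$. We use two standard properties.

**Property 1 (Convexity).** The set $K_i(\delta)=\{x:r_i(x)\le\delta\}$ is convex, and $K_i(\delta)\cup\{o_i\}$ is closed. A convex set in front of a camera has a convex projection.

**Property 2 (Balanced cuts).** Every finite weighted set in the plane has a *centerpoint*: each closed half-plane containing this point carries at least $1/3$ of the weight [13]. Each closed half-plane containing the centroid of a convex polygon contains at least $4/9$ of its area [14].

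### 2.1 Parameters of an Instance

We are given $\Delta>0$ and an integer $L\ge3$ such that
$$2^{1-L}\Delta\le\delta^*<\Delta/2. \tag{1}$$
Crude bounds suffice. For example, $L=28$ covers errors from $2^{-20}$ up to $64$ pixels.

Let $b_i(y)$ be the unit direction of the ray of camera $i$ through pixel $y$. Choose $0<f_-\le f_+$ so that
$$f_-\|b_i(y)-b_i(y')\|\le\|y-y'\|_\nu\le f_+\|b_i(y)-b_i(y')\| \tag{2}$$
for all $i$ and all $y,y'$ within $\nu$-distance $\Delta$ of $u_i$. The *distortion* is $\kappa=f_+/f_-$. Taking $y,y'=u_i\pm(\Delta,0)$ shows that $\Delta\le f_+$.

Each view is also assigned a *heading* $h_i$, from a list of $m$ unit vectors, such that
$$\langle h_i,b_i(y)\rangle\ge\gamma>0\qquad\text{whenever }\|y-u_i\|_\nu\le\Delta. \tag{3}$$

Such parameters exist for all finite cameras, because $b_i$ is bi-Lipschitz on compact sets and the optical axes can serve as headings. None of $\kappa,\gamma,m$ involves the camera centres.

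Now suppose that the cameras are calibrated with square pixels and that their focal lengths differ by a factor of at most $\phi$. Suppose also that the rays in (2) lie within an angle $\omega<90^\circ$ of their optical axes. Then we can take
$$\kappa\le\sqrt2\,\phi\sec^2\omega,\qquad \gamma=\tfrac12\cos\omega,\qquad m=O(\sec^2\omega). \tag{4}$$
Indeed, measure pixels from the principal point. The vectors $(y,f)$ and $(y',f)$ have lengths in $[f,f\sec\omega]$, so their normalisations $b,b'$ satisfy
$$\frac{\|y-y'\|}{f}\ge\|b-b'\|\ge\|b\times b'\|\ge\frac{\|y-y'\|}{f\sec^2\omega}.$$
Changing the image norm costs a factor of at most $\sqrt2$. For the headings, round each optical axis to a $(\tfrac12\cos\omega)$-net of the unit sphere.

We call the cameras *standard* when $\phi$ and $\omega$ are fixed constants.

## 3 Coreset Algorithm

We describe the algorithm in Sec. 3.1, prove its guarantee in Sec. 3.2, and then discuss its cost.

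### 3.1 Main Operation

**Pivots.** For each heading $h$ in use, choose a view with that heading that maximises $\langle h,o_i\rangle$. These views are the *pivots*. There are at most $m$, and one scan finds them.

**Ray tests.** Given a pivot $p$, a pixel $y$ and a level $\delta$, put
$$J_i=\{z>0:r_i(o_p+z\,b_p(y))\le\delta\}.$$
Each $J_i$ is an interval. Hence one scan finds two views $q,q'$ with
$$J_q\cap J_{q'}=\bigcap_{i\in\mathcal X}J_i. \tag{5}$$
To do so, take an empty interval if there is one. Otherwise take the largest left endpoint and the smallest right endpoint, preferring excluded endpoints in ties.

The test *succeeds* if (5) is nonempty, and it then gives a point with $F\le\delta$. If it *fails*, consider the part of $K_q(\delta)\cap K_{q'}(\delta)$ in front of camera $p$. Its projection into that camera is convex and misses $y$. It therefore lies in a closed half-plane $H$ whose boundary passes through $y$.

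**Search regions.** Each pivot $p$ maintains a set of pairs (pixel, level). This set is a union of *cells*, each the product of a convex polygon and an interval. Initially there are $L$ cells,
$$\big(u_p+[-D,D]^2\big)\times(D/2,D],\qquad D=\Delta,\ \Delta/2,\ \dots,\ 2^{1-L}\Delta .$$
Within the initial cell indexed by $D$, *weight* means volume divided by $D^3$. The total weight $W_p$ of the region is thus initially $2L$.

**Algorithm 1.** Let $\mathcal C$ be the set of pivots and set $U=\Delta$. In each iteration, do the following for every pivot $p$ with $W_p>0$.

1. Choose $\delta$ so that the levels at most $\delta$ carry weight $\frac78W_p$. Split the cell containing this level, so that each cell is either *lower* or *upper*.
2. Give the centroid of each lower polygon the weight of its cell, ignoring cells of weight zero. Let $y$ be a centerpoint of these centroids.
3. Perform the ray test $(p,y,\delta)$, and insert $q,q'$ into $\mathcal C$.
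4. On success, delete the upper cells. If also $\delta<U$, set $U=\delta$ and let $\hat x$ be the point found.
5. On failure, intersect each lower polygon with $H$.

The ray tests of one iteration share a single scan.

### 3.2 Coreset Approximation

**Theorem 1.** *Consider finite cameras satisfying (1)–(3). After*
$$T=\left\lceil\log_{8/7}\frac{2^{11}\kappa^2L}{\gamma^2\epsilon^3}\right\rceil$$
*iterations, Algorithm 1 has made at most $T+1$ scans, selected at most $m(2T+1)$ views, and found a point $\hat x$ with*
$$\delta(\mathcal C)\le\delta^*\le F(\hat x)\le(1+\epsilon)\,\delta(\mathcal C).$$
*For standard cameras, the numbers of scans and views are both $O(\log(L/\epsilon))$.*

The idea is that one pivot is nearly the closest camera to any given good point. A small move in the image of that pivot is then small in every image. A point much better than $U$ would therefore keep a definite amount of weight alive, while the weight decays geometrically.

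Let $d(x)$ be the distance from $x$ to the nearest pivot centre.

**Lemma 1.** *If $r_p(x)\le\Delta$ for every pivot $p$, then $\|x-o_i\|\ge\gamma\,d(x)$ for every $i\in\mathcal X$.*

*Proof.* Let $p$ be the pivot with heading $h=h_i$. By the choice of $p$ and by (3),
$$\|x-o_i\|\ge\langle h,x-o_i\rangle\ge\langle h,x-o_p\rangle\ge\gamma\|x-o_p\|.\qquad\square$$

**Lemma 2.** *Let $\mathcal C$ contain the pivots, and let $s\ge0$ satisfy $F_{\mathcal C}(x)+s<\Delta$. If*
$$\|x'-x\|\le\frac{\gamma s\,d(x)}{2f_+}, \tag{6}$$
*then $F_{\mathcal C}(x')\le F_{\mathcal C}(x)+s$.*

*Proof.* Fix $i\in\mathcal C$, and let $w$ lie on the segment from $x$ to $x'$. Lemma 1 gives
$$\|w-x\|\le \frac{s}{2f_+}\|x-o_i\|.$$
Since $s<\Delta\le f_+$, the segment avoids $o_i$. Any nonzero vectors $v,v'$ satisfy
$$\left\|\frac{v}{\|v\|}-\frac{v'}{\|v'\|}\right\|\le\frac{2\|v-v'\|}{\|v\|}.$$
The unit directions from $o_i$ to $x$ and to $w$ therefore differ by at most $s/f_+$.

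If $w\in K_i(\Delta)$, then (2) gives $r_i(w)\le r_i(x)+s<\Delta$. The part of the segment in $K_i(\Delta)$ is thus relatively open. It contains $x$ and is closed by Property 1, so it is the whole segment. In particular, $r_i(x')\le r_i(x)+s$. $\square$

**Lemma 3.** *Let $\mathcal C,x,s$ be as in Lemma 2, and let $p$ be a pivot nearest to $x$. If $\|y-\pi_p(x)\|_\nu\le\gamma s/(2\kappa)$, then the ray of $p$ through $y$ contains a point $x'$ satisfying (6). Consequently $F_{\mathcal C}(x')\le F_{\mathcal C}(x)+s$.*

*Proof.* Both $y$ and $\pi_p(x)$ are within $\Delta$ of $u_p$. Put $x'=o_p+d(x)\,b_p(y)$. Since $x=o_p+d(x)\,b_p(\pi_p(x))$, inequality (2) gives
$$\|x'-x\|\le \frac{d(x)\,\gamma s}{2\kappa f_-},$$
which is (6). $\square$

**Lemma 4.** *After $t$ iterations, $W_p\le2L(7/8)^t$ for every pivot $p$.*

*Proof.* A success removes $1/8$ of the weight. After a failure, the closed half-plane opposite to $H$ contains the centerpoint $y$. It therefore contains centroids carrying at least $1/3$ of the lower weight. Each of the corresponding polygons loses at least $4/9$ of its area. The fraction of $W_p$ removed is at least
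$$\tfrac78\cdot\tfrac13\cdot\tfrac49=\tfrac7{54}>\tfrac18 .\qquad\square$$

*Proof of Theorem 1.* The counts of scans and views are immediate. Let $\mathcal C$ and $U$ have their final values, and put
$$v=\frac{U}{1+\epsilon},\qquad s=\frac{\epsilon v}{2},\qquad \rho=\frac{\gamma s}{2\kappa}.$$
Then $U=v+2s$. Since $U\ge\delta^*$, (1) gives $v\ge2^{-L}\Delta$.

Suppose that some $x$ has $F_{\mathcal C}(x)<v$. Let $p$ be its nearest pivot, and let $B$ be the $\nu$-ball of radius $\rho$ about $\pi_p(x)$. By Lemma 3, every $y\in B$ is the projection into $p$ of a point $x_y$ with $F_{\mathcal C}(x_y)<v+s$.

We claim that every pair $(y,\ell)\in B\times(v+s,U)$ is still in the search region of $p$.

- It is there initially, because $2^{-L}\Delta<\ell<\Delta$ and $\|y-u_p\|_\infty\le v+\rho<\ell$.
- No success removes it, because every successful test has level at least $U$.
- A failure at level $\delta<\ell$ does not affect it. A failure at level $\delta\ge\ell$ selects views $q,q'\in\mathcal C$. Then $x_y\in K_q(\delta)\cap K_{q'}(\delta)$, so $y\in H$.

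The ball $B$ has area at least $2\rho^2$. The levels in question belong to initial cells with $D<2U\le4v$. Hence
$$W_p>\frac{2\rho^2s}{(4v)^3}=\frac{\gamma^2\epsilon^3}{2^{10}\kappa^2}\ge2L(7/8)^T,$$
which contradicts Lemma 4.

Thus $\delta(\mathcal C)\ge v$, and
$$U\le(1+\epsilon)\delta(\mathcal C)\le2\delta^*<\Delta.$$
In particular, $U$ has been updated. So $\hat x$ exists and $F(\hat x)\le U$. The statement for standard cameras follows from (4). $\square$

### 3.3 Runtime Analysis and Anytime Operation

We count exact real operations, including roots of polynomials of bounded degree. Finding an interval $J_i$ or a half-plane $H$ is a semialgebraic problem of constant size. After $t$ iterations, a pivot has at most $L+t$ cells, whose polygons have at most $4+t$ edges. An iteration therefore costs $O(mN)+m\,\mathrm{poly}(L+t)$ operations.

The iterations do not use $\epsilon$, $\kappa$ or $\gamma$. If the algorithm is interrupted after $t$ iterations, the guarantee of Theorem 1 holds with
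$$\epsilon_t=\big(2^{11}\kappa^2L/\gamma^2\big)^{1/3}(7/8)^{t/3},$$
provided $\epsilon_t\le1$. The corresponding bound in [1] is $2/t$, where $t$ omits the occurrences of Condition 2.

## 4 Extension to All Minimisers on the Coreset

Ray tests can also be performed on a grid. This gives a guarantee for every point that fits the coreset well.

**Theorem 2.** *Consider finite cameras satisfying (1)–(3), and put $A=m\kappa^2/\gamma^2$.*

*(a) After running Algorithm 1 with accuracy $\epsilon/4$, one more scan adds $O(A\epsilon^{-2})$ views to $\mathcal C$ so that*
$$F_{\mathcal C}(x)\le\delta^*\quad\Longrightarrow\quad F(x)\le(1+\epsilon)\delta^*.$$
*In particular, every minimiser of $F_{\mathcal C}$ is a $(1+\epsilon)$-approximation.*

*(b) Two scans produce a set $\mathcal C$ of $O(AL\epsilon^{-3})$ views such that*
$$F_{\mathcal C}(x)\le F(x)\le(1+\epsilon)F_{\mathcal C}(x)\qquad\text{whenever }F_{\mathcal C}(x)<\Delta/2 .$$

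Part (a) is the conclusion of [1, Theorem 2]. When $\mathcal C$ has a support set of at most four views with the same minimiser, as in [1, Property 2], it can be reduced to that set without another scan.

Both parts follow from one lemma.

**Lemma 5.** *Let $\delta>0$, $0<\eta\le1$ and $(1+\eta)\delta<\Delta$. Given the pivots, one scan selects $O(A\eta^{-2})$ views with the following property. If $\mathcal C$ contains these views and the pivots, then $F_{\mathcal C}(x)\le\delta$ implies $F(x)\le(1+\eta)\delta$.*

*Proof.* Put $s=\eta\delta/3$. For each pivot $p$, take a $\gamma s/(2\kappa)$-net of the $\nu$-ball of radius $\delta$ about $u_p$, with $O(\kappa^2\gamma^{-2}\eta^{-2})$ points. For each net point $y$, keep the two views selected by the ray test $(p,y,\delta+s)$.

Let $F_{\mathcal C}(x)\le\delta$. Lemma 3 gives a point $x'$ on a tested ray that satisfies (6) and has $F_{\mathcal C}(x')\le\delta+s$. By (5), $F(x')\le\delta+s$.

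Inequality (6) implies $\|x-x'\|\le d(x)/2$, and so $d(x')\ge d(x)/2$. Therefore
$$\|x-x'\|\le\frac{\gamma\,(2s)\,d(x')}{2f_+}.$$
Apply Lemma 2 to the full set $\mathcal X$ at the point $x'$, with $2s$ in place of $s$. This is allowed because $\delta+3s<\Delta$. It gives $F(x)\le\delta+3s=(1+\eta)\delta$. $\square$

*Proof of Theorem 2.* Take $\eta=\epsilon/2$, and note that $(1+\eta)(1+\epsilon/4)\le1+\epsilon$.

For (a), the proof of Theorem 1 gives $\delta^*\le U\le(1+\epsilon/4)\delta^*$. Hence $(1+\eta)U\le(1+\epsilon)\delta^*<\Delta$, and we apply Lemma 5 with $\delta=U$.

For (b), find the pivots in the first scan. In the second, apply Lemma 5 at every level
$$\delta_j=(1+\epsilon/4)^j\,2^{-L}\Delta,\qquad j\ge0,$$
for which $(1+\eta)\delta_j<\Delta$. There are $O(L/\epsilon)$ such levels.

Let $F_{\mathcal C}(x)<\Delta/2$. We cannot have $F_{\mathcal C}(x)\le\delta_0$, since that would give $F(x)<2\delta_0\le\delta^*$. So the least $\delta_j\ge F_{\mathcal C}(x)$ satisfies
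$$(1+\eta)\delta_j\le(1+\epsilon)F_{\mathcal C}(x)<\Delta .$$
This level was used, and Lemma 5 gives the claim. $\square$

## 5 Lower Bounds

Write $x=(x_1,x_2,z)$. Let $\mathsf V(c,s,u)$ be the view with unit focal length, identity orientation, centre $(c,0,-s)$ and observation $(u,0)$. For $z>-s$, its residual is
$$\frac{\|(x_1-c-u(z+s),\,x_2)\|_\nu}{z+s}.$$

The *near gate* $(a,s)$ is the pair of views $\mathsf V(\pm as,s,0)$. The *far gate* $(a,s)$ is the pair $\mathsf V(\pm as,s,\mp a)$. Their maximum residuals are, respectively,
$$\frac{\|(|x_1|+as,\,x_2)\|_\nu}{z+s}\ge\frac{as}{z+s},\qquad
\frac{\|(|x_1|+a|z|,\,x_2)\|_\nu}{z+s}\ge\frac{a|z|}{z+s}, \tag{7}$$
with equality on the $z$-axis. A near gate thus penalises depths much smaller than $s$, and a far gate penalises depths much larger than $s$.

In constructions made from these views, $\Delta$ may be arbitrarily small. The cameras are then standard, with $\phi=1$ and $\omega$ as small as desired.

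### 5.1 Selecting the Worst-Fitting View

**Theorem 3.** *The following hold for standard cameras and instances satisfying (1) with $L=3$.*

*(a) Suppose that a deterministic algorithm accesses the data only by naming a point and receiving a view of largest residual there. For $N\ge3$, it needs at least $N-2$ queries in the worst case to output a point with $F\le2\delta^*$.*

*(b) For every $n\ge1$, there is an instance with $N=17n$ views such that, with probability greater than $1/2$ over its initialisation, the algorithm of [1] needs at least $n$ insertions before an iterate has $F\le2\delta^*$.*

In the event described in (b), a run that returns a $(1+\epsilon)$-approximation has $V\ge N/17-\lceil2/\epsilon\rceil$.

*Proof.* Put $a=\Delta/2$ and $s_0=1$. Take the far gate $(a,1)$ and $n$ *chain views* $\mathsf V(-c_js_j,s_j,0)$, where
$$c_j=a(4-j/n),\qquad s_j\ge200n\,s_{j-1}\qquad(1\le j\le n).$$
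Write $r_j$ for the residual of chain view $j$.

At the point $(0,0,8s_t)$, chain views $1,\dots,t$ have residual at most $4a/9$. The gate has residual
$$g_t=\frac{8as_t}{8s_t+1}\in[8a/9,\,a).$$
Taking $t=n$ shows that $\delta^*<a$. Conversely, if the gate has residual below $a/2$, then (7) gives $z<1$ and $|x_1|<a$. In that case $r_1\ge(3as_1-a)/(s_1+1)>a$. So $\delta^*\ge a/2$, and (1) holds with $L=3$.

Call $x$ *$\beta$-bounded* if $|z|\le8\beta$ and $\|(x_1,x_2)\|_\nu\le9a\beta$. For such a point and any $j$ with $s_j\ge200n\beta$,
$$|r_j(x)-c_j|\le\frac{\|(x_1,x_2)\|_\nu+c_j|z|}{z+s_j}\le\frac{41a\beta}{100n\beta}<\frac a{2n}.$$
The numbers $c_j$ are at least $3a$ and decrease in steps of $a/n$. Hence, under the same conditions,
$$r_j(x)>2\delta^*\qquad\text{and}\qquad r_j(x)>r_k(x)\quad\text{for all }k>j. \tag{8}$$

For (a), let $n=N-2$ and regard the output as one more named point. When the $j$-th point is named, fix $s_j\ge200n\,s_{j-1}$ so large that the point is $s_j/(200n)$-bounded. By (8), its error exceeds $2\delta^*$, and its largest residual belongs to a view already fixed. The answers are therefore consistent with the final instance, and the first $n$ points all fail.

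For (b), set $s_j=(200n)^j$ and use $8n$ copies of each gate view. The algorithm starts from four random views. These include both gate views and no chain view with probability at least
$$1-\tfrac4{17}-2\left(\tfrac8{17}\right)^4>\tfrac12 .$$

Assume this event. Let $t<n$ be the largest chain index in the current subset, with $t=0$ if there is none. Every minimiser on the subset has gate residual at most $g_t$. By (7), it satisfies
$$-\tfrac12<z\le8s_t,\qquad \|(x_1,x_2)\|_\nu\le a(z+1)\le9as_t.$$
It is thus $s_t$-bounded, and (8) applies with $j=t+1$. Its error exceeds $2\delta^*$, and the next insertion raises $t$ by at most one. The treatment of Condition 2 in [1] changes only the counter, so it does not affect this argument. $\square$

### 5.2 Arbitrary Selection Rules

A *selection* specifies a total order on all possible pairs (index, view), and returns the first pair that occurs in the instance. A *selection algorithm* accesses the data only through adaptively chosen selections, and finally outputs a point. Its computation is otherwise unrestricted. Choosing the worst-fitting view is one selection, as is choosing a pivot. A ray test consists of two.

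**Theorem 4.** *Consider deterministic selection algorithms that make at most $T$ selections on instances with $N\ge2T+4$ views.*

*(a) If $2^T\le(L-2)/(5\epsilon)$, every such algorithm fails to give a $(1+\epsilon)$-approximation on some instance that has standard cameras and satisfies (1).*

*(b) For every $T$, each such algorithm fails even to find a point in front of all cameras on some instance satisfying (1) with $L=3$. The cameras are calibrated and have a common focal length, but their angle $\omega$ depends on $T$.*

With Theorem 1, part (a) shows that the optimal number of selections for standard cameras is $\Theta(\log(L/\epsilon))$.

*Proof.* In both parts, an adversary keeps a finite pool of candidate views that only shrinks. It answers a selection with the first pair among those already fixed and those of the form (unused index, candidate). It then fixes that pair. All answers remain correct as long as unused indices are later filled from the pool. We may assume that exactly $T$ selections are made.

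*(a)* Put
$$a_j=(1+3\epsilon)^j\,2^{1-L}\Delta,\qquad R=2^L/\epsilon,\qquad s_k=R^{2k}.$$
Since $1+3\epsilon\le2^{5\epsilon}$, we have $a_j\le\Delta/2$ and $a_j/R\le a_0$ for $j\le2^T$.

First fix the far gate $(a_0,0)$. It forces $z>0$ and $\delta^*\ge a_0$, and its residual on the positive $z$-axis is $a_0$.

The adversary maintains a box $\Lambda\times\Sigma$ of consecutive indices, initially
$$\{1,\dots,2^T\}\times\{1,\dots,2\cdot3^T\}.$$
The invariant is that every fixed view has residual at most $a_{\min\Lambda-1}$ at the axis points with
$$R^{2\min\Sigma-1}\le z\le R^{2\max\Sigma+1}. \tag{9}$$

Before each selection, split $\Lambda$ into its lower and upper halves $\Lambda^-,\Lambda^+$. Split $\Sigma$ into thirds $\Sigma^1,\Sigma^2,\Sigma^3$, in increasing order. The pool consists of the views of all near and far gates $(a_j,s_k)$ with $(j,k)$ in one of the boxes
$$\Lambda^+\times\Sigma^2,\qquad\Lambda^-\times\Sigma^1,\qquad\Lambda^-\times\Sigma^3 .$$
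If the answer is a new pair, also fix the other view of its gate at an unused index. Choose the next box as follows.

- If the new gate is a near gate from $\Lambda^+\times\Sigma^2$, choose $\Lambda^-\times\Sigma^3$. On the new range (9) we have $z\ge Rs_k$, so its residual is at most $a_j/R\le a_0$.
- If it is a far gate from $\Lambda^+\times\Sigma^2$, choose $\Lambda^-\times\Sigma^1$. Now $z\le s_k/R$, and the same bound holds.
- Otherwise choose $\Lambda^+\times\Sigma^2$. Any new gate has $j\in\Lambda^-$, so its residual on the positive axis is at most $a_j\le a_{\min\Lambda^+-1}$.

The range (9) shrinks and $\min\Lambda$ never decreases. The invariant is therefore preserved.

After $T$ selections, the box is $\{j\}\times\{k,k+1\}$, and at least two indices are unused. Fill them in one of two ways: with copies of both views of the far gate $(a_j,s_k)$, or with copies of both views of the near gate $(a_j,s_{k+1})$. The axis points at depths $R^{2k-1}$ and $R^{2k+3}$, respectively, show that $\delta^*\le a_{j-1}<\Delta/2$. Both instances thus satisfy (1).

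The algorithm outputs the same point on both, and we may assume that its depth $z$ is positive. If $z\ge R^{2k+1}$, consider the first instance. Otherwise consider the second. By (7), the error is at least
$$\frac{a_j}{1+1/R}\ge\frac{1+3\epsilon}{1+\epsilon/8}\,a_{j-1}>(1+\epsilon)\delta^* .$$

*(b)* We first use open half-planes in place of views. We construct a finite pool, a finite set of *witness* points, and an adversary with the following property. After $T$ selections, the instance has two completions. Each has a witness lying in all its half-planes, but no point lies in all the half-planes of both.

For $T=0$, take the two open sides of a line, with a witness in each. Each completion fills the unused indices with one of the sides.

For the inductive step, choose coordinates in which no boundary line is vertical, and apply $(\xi,\zeta)\mapsto(\tau\xi,\tau^2\zeta)$. As $\tau\to0$, all witnesses tend to the origin and all boundary lines tend to the horizontal axis. We can therefore place three affine copies of the construction at the vertices of a triangle, so that the witnesses of each copy are close to its vertex and its lines are close to the median through that vertex.

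A median strictly separates the other two vertices. Hence every half-plane of one copy contains all the witnesses of some other copy. The adversary answers the first selection from the union of the three pools, and continues in such another copy. If the answer was already fixed, it continues in any copy. This completes the induction.

Embed the plane in space. Replace each half-plane by a camera centred on its boundary and looking along its inward normal, with the observation at the principal point. Also fix at the outset two views of a single camera that has all witnesses in front, with observations $(\pm\Delta/4,0)$. These force $\delta^*\ge\Delta/4$.

Give all cameras the focal length $f$. As $f\to0$, the projection of each witness tends to the principal point in every camera that has it in front. For small $f$, both completions therefore have $\delta^*<\Delta/2$. No point is in front of all cameras in both completions, so the algorithm fails on one of them. $\square$

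## 6 Conclusions and Open Questions

For standard cameras and a known error range, the optimal number of deterministic view selections for $(1+\epsilon)$-approximate triangulation is $\Theta(\log(L/\epsilon))$. Selecting the views that clip a ray attains this bound, whereas selecting the worst-fitting view can take linearly many steps. The results are theoretical: we have not optimised the constants or run experiments, and the hard instances use widely separated camera distances.

Three questions remain open.

- Can the guarantee for every minimiser in Theorem 2(a) be obtained with only $O(\log(L/\epsilon))$ selections?
- Does Theorem 4(a) extend to randomised selection rules when $N$ is large?
- What is the best dependence on $\kappa$, $\gamma$ and $m$?
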